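# Exactly Unbiased Averages of Measurements with Asymmetric Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independent measurements with asymmetric statistical errors are studied in the model where each result is a quadratic function of a Gaussian variable. An average and an estimate of its variance are constructed, both exactly unbiased for any number of measurements and any size of the asymmetries. A new lower limit for the variance of unbiased estimators is derived. The average attains it up to a relative excess bounded by a universal constant times the largest weight. For small asymmetries the second-order term of the variance is optimal as well.

## 1 Introduction

When the error of a measurement is asymmetric, its size fluctuates together with the measured value. Weights calculated from the quoted errors are then correlated with the numbers they multiply, and the usual weighted average is biased even if none of its inputs is.

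Schmelling [1] analysed this effect for results which are quadratic functions of Gaussian variables. His correction leaves a bias of third order in the asymmetry, and the corrected average is less precise than an average with the true weights. Later work has developed weighted sums and parametrized likelihoods [2], Bayesian methods [3] and a large collection of models [4]. These methods either treat the true variances as given or are not designed to be exactly unbiased. They leave open whether the bias can be removed without loss of precision, and what the best precision of an unbiased average is.

Both questions are answered here for the model of [1]. After a reminder of that model, a lower limit for the variance of unbiased estimators is derived. It lies between the Cramér–Rao bound and the variance obtained with the true weights. Then an exactly unbiased average is constructed which reaches the limit whenever the largest weight tends to zero, however large the asymmetries are. It comes with an exactly unbiased variance estimate. Finally, for small asymmetries the variance correction of [1] is shown to be multiplied by $-1/8$, and this is shown to be optimal. The longer estimates are proved in the appendix.

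## 2 Weighted Averages with Asymmetric Errors

Let $x_1,\dots,x_n$ be independent Gaussian variables of unit variance. Experiment $k$ converts $x_k$ into a parameter value by a polynomial $Q_k$ of degree one or two, with quadratic coefficient $b_k$, and quotes

$$
\mu_{ml,k}=Q_k(x_k),\qquad \sigma_{\pm,k}=Q_k'(x_k)\pm b_k . \tag{1}
$$

This is the second-order model of [1], which will be taken as exact, including the signs in (1). Let $\Theta$ be the open interval of values $t$ for which every equation $Q_k(\theta)=t$ has a root $\theta_k(t)$ with positive slope $a_k(t)=Q_k'(\theta_k(t))$. The true value $\mu$ lies in $\Theta$, and

$$
x_k=\theta_k(\mu)+z_k
$$

with standard Gaussian $z_k$. Omitted arguments are equal to $\mu$. Expectation values are written $\langle T\rangle$ and variances $C(T)$.

The three numbers (1) determine $Q_k(x_k+y)$ as a polynomial in $y$. Since nothing below depends on the origin of $x_k$, all estimators can be calculated from the quoted results alone.

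The estimate $\hat\mu_k=\mu_{ml,k}-b_k$ is unbiased, with variance $C_k=a_k^2+2b_k^2$. Put $\gamma_k=4b_k$ and $S_{lm}=\sum_k\gamma_k^l/C_k^m$. An average with the true weights $1/C_k$, which depend on the unknown $\mu$, would have variance $1/S_{01}$. For the corrected average $\bar\mu_c$ of [1] one has the formal expansions

$$
\langle\bar\mu_c\rangle=\mu+O(\gamma^3),\qquad
C(\bar\mu_c)=\frac1{S_{01}}+V_2+O(\gamma^4),\qquad
V_2=\frac{S_{22}}{S_{01}^2}-\frac{2S_{23}}{S_{01}^3}+\frac{S_{12}^2}{S_{01}^4}. \tag{2}
$$

Here $V_2\ge0$, since $S_{01}^2V_2=\mathrm{Tr}\,(\Pi g\Pi)^2$, where $g=\mathrm{diag}(\gamma_k/C_k)$ and $\Pi$ is the projector orthogonal to the vector $(C_k^{-1/2})$.

For $b_k\neq0$ the extreme value $t_k$ of $Q_k$ will be called its turning point. One has $a_k(t)^2=4b_k(t-t_k)$. Measurements with a common turning point can be merged without loss of information. If the origins are placed at the vertices of the parabolas and $1/b=\sum 1/b_k$, then $\sum\sqrt{b/b_k}\,x_k$ is a sufficient statistic for the group, and it is again a measurement of type (1) with coefficient $b$. The turning points may therefore be assumed distinct. This assumption is needed only for Result 1.

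## 3 The Limit of Precision

Let $T$ be any estimator which is unbiased on some open subinterval of $\Theta$ and has finite variance at $\mu$. By the Cauchy–Schwarz inequality,

$$
F(\eta)=\langle T\exp(\eta\cdot z-\eta\cdot\eta/2)\rangle
$$

is an entire function of $\eta\in\mathbb C^n$. For real $\eta$ it is the mean of $T$ when $x$ has mean $\theta(\mu)+\eta$. Hence $F(\theta(t)-\theta(\mu))=t$ on an interval, and by analyticity on all of $\Theta$.

This identity can be differentiated at $t=\mu$. It can also be continued along a complex loop which starts at $\mu$ and winds once around $t_k$, but around no other turning point. The loop changes the sign of $a_k(t)$ only, and so replaces $\theta_k$ by the second root $\theta_k-r_k$ of $Q_k=\mu$. With

$$
r_k=a_k/b_k,\qquad \lambda_k=r_k^2,\qquad \Lambda_k=e^{-r_kz_k-\lambda_k/2}-1,
$$

the two operations give

$$
\Big\langle T\sum_k \frac{z_k}{a_k}\Big\rangle=1,\qquad \langle T\Lambda_k\rangle=0 . \tag{3}
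$$

An unbiased estimator thus has to remain unbiased at $n$ mirror points which do not belong to the model.

To exploit this, the score is projected orthogonally to the $\Lambda_k$, as in Barankin's method [5]. Define

$$
Y=\sum_k\frac1{a_k}\Big(z_k+\frac{r_k\Lambda_k}{e^{\lambda_k}-1}\Big),\qquad
j_k=\frac1{a_k^2}\Big(1-\frac{\lambda_k}{e^{\lambda_k}-1}\Big),\qquad J=\sum_kj_k . \tag{4}
$$

For $b_k=0$ the terms containing $e^{\lambda_k}-1$ are absent. From $\langle z_k\Lambda_k\rangle=-r_k$ and $\langle\Lambda_k^2\rangle=e^{\lambda_k}-1$ one finds $\langle Y^2\rangle=J$. Furthermore $\langle Y\rangle=0$, and (3) gives $\langle TY\rangle=1$. Expanding the square below proves the first result.

**Result 1.** *If the turning points are distinct, every such estimator satisfies*

$$
C(T)=\frac1J+\Big\langle\Big(T-\mu-\frac YJ\Big)^2\Big\rangle\ \ge\ \frac1J . \tag{5}
$$

The size of an asymmetry will be measured by $\epsilon_k=|b_k|/\sqrt{C_k}=(\lambda_k+2)^{-1/2}$. The inequalities $1-\lambda/2\le\lambda/(e^\lambda-1)\le2/(\lambda+2)$ give

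$$
1\le C_kj_k\le2,\qquad 1-2\epsilon_k^2\le a_k^2j_k\le1 . \tag{6}
$$

In particular $S_{01}\le J\le I$, where $I=\sum_k a_k^{-2}$ is the Fisher information. The following abbreviations will be used:

$$
w_k=\frac{j_k}J,\quad g_k=\frac{\gamma_k}{C_k},\quad \bar g=\sum_kw_kg_k,\quad
\Gamma=\frac1J\Big(\frac14\sum_kw_kg_k^2-\frac18\bar g^2\Big),
$$

$$
\epsilon=\max_k\epsilon_k,\qquad \rho=\max_kw_k\epsilon_k^2 . \tag{7}
$$

One has $0\le\Gamma\le4\rho$ and $\rho\le\min(\epsilon^2,\tfrac12\max_kw_k)$. Thus $\rho$ is small if the asymmetries are small, and also if no single measurement dominates.

## 4 An Exactly Unbiased Average

### 4.1 Construction

According to (5), the average should be close to $\mu+Y/J$ for every $\mu$. The starting point is the set of coefficients

$$
c_m(r)=\frac{\pi_m}{(-r)^m},\qquad
\pi_m=\frac1{e^\lambda-1-\lambda}\sum_{i\ge m+2}\frac{\lambda^i}{i!},\qquad\lambda=r^2 . \tag{8}
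$$

One has $c_0=1$. For $m\ge1$ the limiting value $c_m=0$ is used at $r=0$ and for symmetric errors. A telescoping sum shows that

$$
y(1-y)\sum_m\pi_my^m=\frac{(e^\lambda-1)y-e^{\lambda y}+1}{e^\lambda-1-\lambda},
$$

and with $y=-\eta/r_k$ this becomes

$$
j_k\,(a_k\eta+b_k\eta^2)\sum_{m\ge0}c_m(r_k)\eta^m
=\frac1{a_k}\Big(\eta+r_k\frac{e^{-r_k\eta}-1}{e^{\lambda_k}-1}\Big). \tag{9}
$$

The right-hand side is the mean of the $k$-th term of $Y$ when the mean of $x_k$ is shifted by $\eta$.

Fix a maximal degree $d\in\{1,2,\dots,\infty\}$, the main case being $d=\infty$. Let $t$ be a trial value in the closure $\bar\Theta$, to which $\theta_k$, $j_k$ and $w_k$ extend continuously. Put $d_k(t)=\min(d,\lceil w_k(t)^{-1/4}\rceil)$ and define polynomials in $y\in\mathbb R^n$ by

$$
u_{k,t}=\sum_{m=0}^{d_k(t)}c_m(r_k(t))\,(y_k-\theta_k(t))^m,\qquad
\bar Q=\sum_kw_k(t)Q_k(y_k),
$$

$$
f_t=\bar Q+\sum_kw_k(t)\,\big(Q_k(y_k)-\bar Q\big)\,u_{k,t}. \tag{10}
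$$

If all $Q_k(y_k)$ are equal, then $f_t(y)$ is their common value, *whatever the trial value is*. The use of polynomial constraints to generate unbiased estimators of zero goes back to [6]; see also [7].

The trial value is obtained by a device used in [8] for instrumental variables: the data are split with auxiliary noise, which is afterwards integrated out. Let $\zeta$ be an independent standard Gaussian vector. Then

$$
x'=x+2\zeta\qquad\text{and}\qquad x''=x-\zeta/2
$$

are independent, have the same mean as $x$, and have variances $5$ and $5/4$ per component. Let $\tau$ be the smallest minimizer of $|x'-\theta(t)|$ over $\bar\Theta$.

Write $H_s=\exp(-s\nabla^2/2)$. For a polynomial $P$ and a Gaussian vector $X$ with mean $y$ and variance $s$ per component, $(H_sP)(X)$ has mean $P(y)$. For polynomials whose coefficients may depend on $x'$, let

$$
\mathcal A[P]=\langle(H_{5/4}P)(x'')\rangle_\zeta ,
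$$

where only $\zeta$ is integrated over. The average and its variance estimate are

$$
\boxed{\ \tilde\mu=\mathcal A[f_\tau],\qquad \hat C=\tilde\mu^2-\mathcal A[f_\tau^2].\ } \tag{11}
$$

Both are non-randomized functions of the quoted results. For $n=1$ one recovers $\tilde\mu=\hat\mu_1$. For symmetric errors one recovers the usual weighted average with $\hat C=1/S_{01}$.

### 4.2 Mean Value and Variance

The construction commutes with changes of origin and unit of the parameter. In all proofs from here on one may therefore take $\mu=0$ and $J=1$. The letter $K$ denotes universal constants which may change from line to line. Constants implied by $O(\cdot)$ are also universal unless stated otherwise. In particular they do not depend on $n$, $d$, $\mu$ or the $Q_k$.

Polynomials are written in the variable $\eta=y-\theta(0)$, so that $Q_k=a_k\eta_k+b_k\eta_k^2$. For $P=\sum_mP_m\eta^m$, with multi-indices $m$, define

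$$
\|P\|_s^2=\sum_m m!\,s^{|m|}P_m^2 . \tag{12}
$$

By orthogonality of the Hermite polynomials, this is the second moment of $(H_sP)(X)$ when $X$ has mean $\theta(0)$ and variance $s$. Nelson's hypercontractive inequality [9] states that the fourth moment is at most $\|P\|_{3s}^4$. Conditioning on $x'$ and using Jensen's inequality gives

$$
\langle\mathcal A[P]^2\rangle\le\langle\|P\|_{5/4}^2\rangle,\qquad
\langle\mathcal A[P]^4\rangle\le\langle\|P\|_{15/4}^4\rangle . \tag{13}
$$

For non-random $P$ one has $\mathcal A[P]=(H_1P)(x)$, which will be abbreviated $H_1P$. Products obey

$$
\|PR\|_s\le\|P\|_{s_1}\|R\|_{s_2}\qquad\text{if}\quad 1/s=1/s_1+1/s_2 . \tag{14}
$$

This follows by applying the Cauchy–Schwarz inequality to each coefficient of $PR$ and using $\sum_{i+l=m}s_1^{-|i|}s_2^{-|l|}/(i!\,l!)=s^{-|m|}/m!$.

Let $D=|\theta(t)-\theta(0)|$, and let $G$ stand for any expression $\exp(K(1+D)^{3/2})$. Introduce

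$$
\ell=\sum_k\sqrt{w_k}\,\eta_k,\qquad v=\sum_k\sqrt{w_k}\,(g_k-\bar g)\eta_k,\qquad
L=\sum_kL_k,\quad L_k=w_kQ_ku_{k,0}.
$$

The linear forms $\ell$ and $v$ are orthogonal, with $\|\ell\|_1=1$ and $\|v\|_1\le4\sqrt\rho$. The appendix proves that for all $t\in\bar\Theta$, in the norm $\|\cdot\|_{5/4}$,

$$
f_t=L-\tfrac34\,t\,v+\tfrac14\,\ell\,(v+\bar g\ell)+O(G\epsilon\sqrt\rho),\qquad
L_k=\sqrt{w_k}\,\big(\eta_k+O(\epsilon_k)\big). \tag{15}
$$

It also proves

$$
|t|\le G,\qquad d_k(t)\le K(1+D)d_k(0),\qquad
\langle(H_1L-Y)^2\rangle^{1/2}\le K(\epsilon\sqrt\rho+0.93^d\epsilon^2), \tag{16}
$$

and, for $t=\tau$ and $z'=z+2\zeta$,

$$
\mathrm{Prob}(D>D_0)\le2e^{-D_0^2/40},\qquad \langle(\tau-\ell(z'))^2\rangle\le K\epsilon^2 . \tag{17}
$$

In particular $\langle G\rangle\le K$ for $t=\tau$.

It follows that $(H_{5/4}f_\tau)(x'')$ is square integrable. By the Cauchy–Schwarz inequality it is then integrable for every mean vector $y$ of $x$, and its mean conditional on $x'$ is $f_\tau(y)$. Consequently $\tilde\mu$ has the correct mean whenever all $Q_k(y_k)$ agree. This covers every point of the model and every mirror point. Thus $\tilde\mu$ is exactly unbiased, and (3) and (5) hold for it even if turning points coincide.

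To find the variance, apply $\mathcal A$ to (15) at $t=\tau$. By (13) and (17), replacing $\tau$ by $\ell(z')$ changes the result by $O(\epsilon\sqrt\rho)$ in root mean square. Orthogonality of $\ell$ and $v$ gives

$$
\langle\ell(z+2\zeta)\,v(z-\zeta/2)\rangle_\zeta=\ell(z)v(z),\qquad H_1(\ell v)=\ell(z)v(z),
$$

while $H_1(\ell^2)=\ell(z)^2-1$. Using (16) one obtains, again in root mean square,

$$
\tilde\mu-Y=-\tfrac12\ell(z)v(z)+\tfrac14\bar g\,\big(\ell(z)^2-1\big)+O(\epsilon\sqrt\rho+0.93^d\epsilon^2). \tag{18}
$$

The two explicit terms are uncorrelated. Their second moments add up to $\frac14\sum_kw_k(g_k-\bar g)^2+\frac18\bar g^2=\Gamma$. Inserting (18) into (5) and restoring the units gives the main result.

**Result 2.** *For every $n$, every choice of the $Q_k$, every $d$ and every $\mu\in\Theta$,*

$$
\langle\tilde\mu\rangle=\mu\qquad\text{and}\qquad
\Big|\sqrt{J\,C(\tilde\mu)-1}-\sqrt\Gamma\Big|\le K\big(\epsilon\sqrt\rho+0.93^d\epsilon^2\big). \tag{19}
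$$

*In particular, for $d=\infty$,*

$$
C(\tilde\mu)=\frac{1+\Gamma+O(\epsilon\rho)}{J}\ \le\ \frac{1+K\rho}{J}. \tag{20}
$$

No asymmetry has been assumed small. By Result 1, a single estimator is thus within a factor $1+K\rho$ of the best unbiased estimator at every parameter value, even though the competitor may be tuned to that value. For $n$ measurements of comparable weight the factor is $1+O(1/n)$.

### 4.3 The Error Estimate

Let $d_*=\max_kd_k(0)\le d$, and let $K_*$ denote constants depending only on $d_*$. By (16) the polynomial $P=f_\tau-L$ has degree at most $K(1+D)d_*$. For $s\ge1$ one has $\|P\|_s\le s^{\deg P/2}\|P\|_1$. Therefore (15) and (17) give

$$
\langle\|P\|_4^4\rangle\le K_*\rho^2,\qquad \|L\|_4\le K_* .
$$

By (14), $(H_{5/4}f_\tau^2)(x'')$ is then square integrable. Its mean conditional on $x'$ is $\mu^2$, so that $\hat C$ is exactly unbiased for $C(\tilde\mu)$.

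Since $H_1$ factorizes on functions of different variables,

$$
\hat C=\sum_k\big[(H_1L_k)^2-H_1(L_k^2)\big]
+\mathcal A[P]\big(2H_1L+\mathcal A[P]\big)-\mathcal A\big[P(2L+P)\big].
$$

By (13) and (14), the last two terms have second moment at most $K_*\rho$. The terms of the sum are independent. For $L_k=\sqrt{w_k}\eta_k$ the $k$-th term would be the constant $w_k$. By (13)–(15) it differs from this constant by at most $K_*w_k\epsilon_k$ in root mean square. The variance of the sum is therefore at most $K_*\sum_kw_k^2\epsilon_k^2\le K_*\rho$. Since $C(\tilde\mu)\ge1/J$, one arrives at the following statement.

**Result 3.** *Under the conditions of Result 2,*

$$
\langle\hat C\rangle=C(\tilde\mu)\qquad\text{and}\qquad
\Big\langle\Big(\frac{\hat C}{C(\tilde\mu)}-1\Big)^2\Big\rangle\le K_*\rho . \tag{21}
$$

For finite $d$ this bound is uniform in $n$, and by (19) the cap adds at most $K\,0.9^d\epsilon^4$ to the relative excess in (20). For $d=\infty$ the estimate remains exactly unbiased, but $K_*$ depends on the smallest weight. The estimate can be negative, with probability at most $K_*\rho$.

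If $\rho\to0$ with $d_*$ bounded, the coverage of $\tilde\mu\pm\sqrt{\hat C}$ tends to the Gaussian value of about 68%. Indeed, $\tilde\mu=\sum_kH_1L_k+O(\sqrt\rho)$ in root mean square. The terms with $w_k>\sqrt\rho$ have $\epsilon_k^2<\sqrt\rho$ and can be replaced by $\sqrt{w_k}z_k$ with total error $O(\rho^{1/4})$. The fourth moments of the remaining terms sum to at most $K_*\sqrt\rho$. Lyapunov's central limit theorem and (21) then give the claim.

### 4.4 Small Asymmetries

From (4) one finds $C_kj_k=1+2\epsilon_k^2+O(\epsilon_k^4)$. Up to terms $O(\epsilon^4/S_{01})$ this gives

$$
\frac1J=\frac1{S_{01}}-\frac{S_{22}}{8S_{01}^2},\qquad
\frac\Gamma J=\frac{S_{23}}{4S_{01}^3}-\frac{S_{12}^2}{8S_{01}^4}.
$$

For every $d$, and uniformly in $n$, Result 2 therefore implies

$$
C(\tilde\mu)=\frac1{S_{01}}-\frac{V_2}8+O\Big(\frac{\epsilon^3}{S_{01}}\Big). \tag{22}
$$

The term $V_2$, which in (2) is the price of estimating the weights, has turned into a gain.

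It remains to show that $\Gamma$ cannot be reduced. This quantity has the form familiar from the theory of second-order efficiency [10]. A direct argument, valid for all unbiased estimators, is as follows.

Fix $M>0$, and let $T$ be unbiased for $0\le t\le M$, that is, over $M$ standard errors. In this argument implied constants may depend on $M$. For small $\epsilon$ the window lies in $\Theta$, because $a_k(t)^2=a_k^2+4b_kt$ and $|4b_k/a_k^2|=O(\epsilon)$. On the window,

$$
\theta_k'=\sqrt{w_k}\,(1+O(\epsilon)),\qquad \theta_k''=-\tfrac12g_k\sqrt{w_k}\,(1+O(\epsilon)).
$$

Let $\Delta=\sup_t\,[C_t(T)-1/I(t)]$, where $C_t$ is the variance at parameter value $t$. One may assume that $\Delta$ is finite. Let $N(t)$ and $\mathsf H(t)$ be the gradient and Hessian of the mean function $F$ at $\theta(t)-\theta(0)$. Unbiasedness gives $N=\theta'/I+\nu$ with $\nu\perp\theta'$. The first two orders of the Hermite expansion of $T$ give

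$$
|\nu|^2+\tfrac12\mathrm{Tr}\,\mathsf H^2\le\Delta .
$$

Put $e=(\sqrt{w_k})$ and define the norm $|p|_*^2=|p|^2-\frac12(e\cdot p)^2$. Symmetry of $\mathsf H$ implies $|\mathsf He|_*^2\le\frac12\mathrm{Tr}\,\mathsf H^2$. Since $N'=\mathsf H\theta'$, it follows that $|N'|_*\le(1+O(\epsilon))\sqrt\Delta$.

On the other hand, $(\theta'/I)'$ differs by $O(\epsilon^2)$ from the constant vector $\big(\sqrt{w_k}(\bar g-g_k/2)\big)$, whose norm $|\cdot|_*$ is $\sqrt\Gamma$. Integrating $(\theta'/I)'=N'-\nu'$ over the window yields

$$
M\big(\sqrt\Gamma-O(\epsilon^2)\big)\le\big(M+2+O(\epsilon)\big)\sqrt\Delta .
$$

Finally, $1/J(t)-1/I(t)=O(\epsilon^3)$. This proves the last result.

**Result 4.** *Let $M>0$, and let $\epsilon$ be smaller than a constant depending only on $M$. Every estimator which is unbiased on $[\mu,\mu+M/\sqrt J]$ satisfies*

$$
\sup_{\mu\le t\le\mu+M/\sqrt J}\Big[C_t(T)-\frac1{J(t)}\Big]\ \ge\ \frac1J\Big[\frac{\Gamma}{(1+2/M)^2}-K_M\epsilon^3\Big], \tag{23}
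$$

*where $K_M$ depends only on $M$.*

For $\tilde\mu$ the left-hand side is $(\Gamma+O(\epsilon^3))/J$ by (19). As $M$ is arbitrary, no unbiased average can reduce the second-order excess $\Gamma$ by a fixed factor throughout a range of many standard errors.

### 4.5 A Numerical Example

The example of [1] has $n=10$, $C_k=50.5$ and $\gamma_k=2$, so that $1/S_{01}=5.05$ and $V_2=0.36$. To second order, (2) gives the variance $5.41$, whereas (22) gives $5.005$. This value can be checked independently. The ten turning points coincide, and merging gives one measurement with $a^2=5$ and $b=0.05$, whose variance is exactly $5.005$.

For larger asymmetries, consider many measurements of comparable weight, with distinct turning points and all $|r_k|$ close to one value $r$. For a result with $z_k=0$ one has $1/r=|\sigma_+-\sigma_-|/(\sigma_++\sigma_-)$. The table shows the limiting efficiencies relative to the Cramér–Rao bound, calculated from (4).

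| $r$ | 10 | 3 | 2 | 1.5 | 1 |
|---|---|---|---|---|---|
| Average with true weights, $S_{01}/I$ | 0.980 | 0.818 | 0.667 | 0.529 | 0.333 |
| $\tilde\mu$ and the limit (5), $J/I$ | 1.000 | 0.999 | 0.925 | 0.735 | 0.418 |

At $r=2$ the variance of $\tilde\mu$ is 28% below that of the average with the true weights. The remaining gap to the Cramér–Rao bound is the exact asymptotic cost of unbiasedness. It is of order $r^2e^{-r^2}$ for large $r$, and so is invisible in any expansion in powers of the asymmetry.

## 5 Summary and Conclusions

In the quadratic model for asymmetric statistical errors, the bias of an average and of its variance estimate can be removed completely. The attainable precision is governed by the quantity $J$ of (4), which accounts for the second root of each parabola. The average (11) attains $1/J$ up to a factor $1+K\rho$, uniformly over all sets of measurements. For small asymmetries its variance is optimal to second order in the sense of (23), with the correction $V_2$ of [1] replaced by $-V_2/8$.

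These statements take the model (1) as exact, including the sign of $\sigma_++\sigma_-$, which matters for very large asymmetries. The universal constants have not been evaluated. Hidden correlations and systematic errors, which are also discussed in [1], have not been treated.

## Appendix: Auxiliary Estimates

Here (15)–(17) are proved. The units are $\mu=0$ and $J=1$, and the trivial case $\epsilon=0$ is excluded. A superscript $t$ denotes evaluation at $t\in\bar\Theta$. Put

$$
\delta_k=\theta_k(t)-\theta_k(0),\qquad \kappa_k=\frac{a_kb_k}{C_k},\qquad
\chi_k=\epsilon\,(\epsilon_k|\delta_k|+\sqrt\rho).
$$

From (6) and (7),

$$
|\kappa_k|\le\epsilon_k,\qquad |g_k|\le4\sqrt\rho\le4\epsilon,\qquad
\sqrt{w_k}\,a_k=1+O(\epsilon_k^2),\qquad
\big\|\sqrt{w_k}\,Q_k-\eta_k\big\|_{20}\le K\epsilon_k . \tag{A1}
$$

Since $\sum_k\delta_k^2=D^2$, one also has

$$
\sum_kw_k\chi_k\le\Big(\sum_kw_k\chi_k^2\Big)^{1/2}\le G\epsilon\sqrt\rho . \tag{A2}
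$$

**Weights and degrees.** One has $a_k^t=a_k+2b_k\delta_k$, and $\sqrt{C_k}$ is the length of the vector $(a_k,\sqrt2b_k)$. Hence $C_k^t/C_k$ and its inverse are at most $(1+\sqrt2D)^2$. By (6), the quantities $j_k$, $J$, $w_k$ and $\epsilon_k$ change by at most a factor $K(1+D)^4$ between $0$ and $t$, at all intermediate points too. This proves the bound on $d_k(t)$ in (16).

Next,

$$
t=a_k\delta_k+b_k\delta_k^2=a_k^t\delta_k-b_k\delta_k^2=\tfrac12(a_k+a_k^t)\delta_k .
$$

The Cauchy–Schwarz inequality gives $t^2\le C_k\delta_k^2(1+D^2/2)$, and likewise with $C_k^t$. Multiplying by $j_k$ or $j_k^t$ and summing yields

$$
\max(1,J^t)\,t^2\le2(1+D)^4 .
$$

In particular $|t|\le G$.

If $|\delta_k|\ge1$, then $|t|\ge\max(a_k^t/2,|b_k|)$, so that $C_k^t\le6t^2$. In this case $1/w_k^t\le J^tC_k^t\le12(1+D)^4$, and $d_k^t\le3(1+D)$. Whether or not $|\delta_k|\ge1$, it follows that

$$
e^{|\delta_k|\sqrt m}\le G\,e^{\sqrt m}\qquad\text{for all }m\le d_k^t . \tag{A3}
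$$

For $b_k\ne0$ one has $r_k^t=r_k+2\delta_k$. As functions of $r$,

$$
j_k=b_k^{-2}\Big(\frac1{r^2}-\frac1{e^{r^2}-1}\Big),\qquad \kappa_k=\frac r{r^2+2},\qquad \epsilon_k^2=\frac1{r^2+2}.
$$

The first function is smooth and positive, also at $r=0$. Its behaviour at large $|r|$ shows that $2\partial_r\ln j_k=-4\kappa_k+O(\epsilon_k^2)$. Furthermore $\partial_r\kappa_k=O(\epsilon_k^2)$ and

$$
\kappa_k\delta_k=g_kt/4-\epsilon_k^2\delta_k^2 . \tag{A4}
$$

Integrating and exponentiating, with $j_k^t/j_k\le G$, gives $j_k^t/j_k=1-g_kt+O(G\chi_k)$. This also holds for $b_k=0$. By (A2), $J^t=1-\bar gt+O(G\epsilon\sqrt\rho)$. Since $1/J^t\le G$, one obtains

$$
w_k^t/w_k=1-(g_k-\bar g)t+O(G\chi_k)=1+O(G\epsilon). \tag{A5}
$$

**The coefficients.** For $b_k=0$ one has $u_{k,t}=1$, so assume $b_k\neq0$. Let $\xi\in[0,1]$ have a density $\omega$ proportional to $e^{\lambda(1-\xi)}-1$, with the limit taken at $\lambda=0$. Expanding the exponential and integrating term by term shows that

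$$
c_m(r)=\langle(-r\xi)^m\rangle_\omega/m! .
$$

One has $\partial_\lambda\ln\omega=\phi-\langle\phi\rangle_\omega$ with $\phi=(1-\xi)/(1-e^{-\lambda(1-\xi)})$. The derivative of $y/(1-e^{-y})$ lies in $[0,1]$ for $y>0$. Thus $\phi$ is 1-Lipschitz in $\xi$, and $|\partial_\lambda\ln\omega|\le\xi+\langle\xi\rangle_\omega$.

Put $X=(\lambda+2)\xi$ and $Z=|r|\xi$. With $\epsilon_k$ evaluated at $r$, one has $\xi=\epsilon_k^2X$, $Z\le\epsilon_kX$ and $Z^2\le X$. The last inequality implies

$$
Z^m\le(3/4)^m\sqrt{m!}\;e^{8X/9}.
$$

The density of $\lambda\xi$, divided by the unit exponential density, is non-increasing. Hence $\lambda\xi$ is stochastically smaller than a unit exponential variable, and $\langle(1+X)^2e^{8X/9}\rangle_\omega\le K$. For $m\ge1$, differentiating under the integral therefore gives

$$
(m+1)|c_{m+1}|+|c_m'|
\le\frac{\epsilon_k^2}{m!}\Big\langle\big[X^2+mX+2X(X+\langle X\rangle_\omega)\big]Z^{m-1}\Big\rangle_\omega
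\le K\epsilon_k^2\,\frac{(4/5)^m}{\sqrt{m!}} . \tag{A6}
$$

Directly from (8), $c_1=-\kappa_k+O(\epsilon_k^2)$.

**The polynomials $u_{k,t}$.** All estimates in this paragraph are in the norm $\|\cdot\|_{4/3}$. Let $u_k^{[p]}=\sum_{m\le p}c_m(r_k)\eta_k^m$. Since $(4/5)\sqrt{4/3}<0.93$, the bound (A6) gives, for $p\ge1$,

$$
u_k^{[p]}=1-\kappa_k\eta_k+O(\epsilon_k^2),\qquad
u_k^{[\infty]}-u_k^{[p]}=O(0.93^p\epsilon_k^2). \tag{A7}
$$

Now fix $p=d_k^t$, and let $\delta$ run from $0$ to $\delta_k$. The derivative with respect to $\delta$ of $\sum_{m\le p}c_m(r_k+2\delta)(\eta_k-\delta)^m$ is

$$
-c_1+2\sum_{m=1}^pc_m'\,(\eta_k-\delta)^m-\sum_{m=1}^{p-1}(m+1)c_{m+1}(\eta_k-\delta)^m .
$$

The binomial theorem gives $\|(\eta_k-\delta)^m\|\le e^{|\delta|\sqrt m}\|\eta_k^m\|$. By (A3), (A6) and the convergence of $\sum_m0.93^me^{\sqrt m}$, the derivative equals $\kappa_k+O(G\epsilon_k^2)$. Integrating and using (A4),

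$$
u_{k,t}=u_k^{[p]}+g_kt/4+O(G\chi_k).
$$

If $d_k^t\ne d_k$, the smaller of these two degrees, $p_0$, is below the cap $d$. It is then at least $w_k^{-1/4}$ or $(w_k^t)^{-1/4}$, so that $0.93^{p_0}\le Kp_0^{-2}\le G\sqrt{w_k}$. By (A7) the change of degree costs $O(G\chi_k)$. Thus in all cases

$$
u_{k,t}=u_{k,0}+g_kt/4+O(G\chi_k). \tag{A8}
$$

**The expansion of $f_t$.** Two facts are used repeatedly. Functions of different variables $\eta_k$ which vanish at the origin are orthogonal in every norm (12). Also, (14) applies with $s=5/4$, $s_1=20$ and $s_2=4/3$.

The estimate for $L_k$ in (15) follows from (A1) and (A7). By (9), the function $\sum_kw_kQ_ku_k^{[\infty]}$ is the mean function of $Y$. Its Taylor coefficients are therefore the Hermite coefficients of $Y$, and (A7) gives

$$
\langle(H_1L-Y)^2\rangle\le K\sum_kw_k\epsilon_k^4\,0.93^{2d_k}
\le K\sum_kw_k\epsilon_k^4\,(0.93^{2d}+w_k)\le K(0.93^{2d}\epsilon^4+\epsilon^2\rho).
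$$

This completes the proof of (16).

Now write

$$
f_t=\sum_kw_k^tQ_ku_{k,t}-\bar Q\,W,\qquad W=\sum_kw_k^t(u_{k,t}-1).
$$

By (A1) and (A5), $\bar Q=\ell+O(G\epsilon)$ in $\|\cdot\|_{20}$.

In $\|\cdot\|_{4/3}$, the relations (A1), (A5) and (A7) give

$$
w_k^t(u_{k,0}-1)=-\tfrac14\sqrt{w_k}\,g_k\eta_k+O(Gw_k\epsilon_k\epsilon).
$$

These remainders are orthogonal, and $\sum_kw_k^2\epsilon_k^2\le\rho$. Adding the other terms of (A8) with the help of (A2) and (A5) yields

$$
W=\tfrac14(\bar gt-v-\bar g\ell)+O(G\epsilon\sqrt\rho).
$$

In the same norm, (A5), (A7) and (A8) give

$$
(w_k^t/w_k)\,u_{k,t}=u_{k,0}+(\bar g-\tfrac34g_k)t+O(G\chi_k).
$$

After multiplication by $w_kQ_k$ the remainders vanish at the origin and so are orthogonal. By (A1) and (A2), in $\|\cdot\|_{5/4}$,

$$
\sum_kw_k^tQ_ku_{k,t}=L+\tfrac14t\,(\bar g\ell-3v)+O(G\epsilon\sqrt\rho).
$$

Subtracting $\bar QW$ cancels the term $\frac14t\bar g\ell$ and proves (15).

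**The trial value.** The minimizer $\tau$ exists because $|\theta(t)|\to\infty$ as $|t|\to\infty$. Comparison with $t=0$ gives $D^2\le2z'\cdot\delta(\tau)$.

Every $\theta_k$ is increasing, so that $\delta(t)\cdot\delta(t')\ge|\delta(t)|^2$ for $0\le t\le t'$. Index the Gaussian process $z'\cdot\delta(t)/\sqrt5$, for $t\ge0$, by $h=|\delta(t)|^2$. It has the variances of a Brownian motion $B_h$, and covariances which are at least as large.

Slepian's inequality [11] states that, for centred Gaussian processes with equal variances, increasing the covariances cannot increase the probability of exceeding a given boundary somewhere. Together with time inversion and the reflection principle it gives

$$
\mathrm{Prob}(\tau>0,\ D>D_0)\le\mathrm{Prob}\Big(\sup_{h\ge D_0^2}\frac{B_h}h\ge\frac1{\sqrt{20}}\Big)
=\mathrm{Prob}\Big(\max_{h\le D_0^{-2}}B_h\ge\frac1{\sqrt{20}}\Big)\le e^{-D_0^2/40}.
$$

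The same holds for $\tau<0$, which proves the first part of (17).

For the second part, note that all fixed moments of $\tau$ and $\ell(z')$ are now bounded by universal constants. This settles the case $\epsilon>1/2$. On the event $16\epsilon|\tau|>1$ one has $|\tau-\ell(z')|\le16\epsilon|\tau|\,|\tau-\ell(z')|$, so this event contributes $O(\epsilon^2)$.

In the remaining case $C_k\le2a_k^2$, the numbers $\beta_k=b_k/(2\epsilon a_k^2)$ lie in $[-1,1]$, and

$$
a_k^\tau=a_k\,(1+8\epsilon\beta_k\tau)^{1/2},\qquad |8\epsilon\tau|\le\tfrac12 .
$$

Thus $\tau$ is an interior minimum, and it satisfies $\sum_k\delta_k/a_k^\tau=\sum_kz_k'/a_k^\tau$. Since $\delta_k=2\tau/(a_k+a_k^\tau)$, the left-hand side is $\tau(1+O(G\epsilon))$. The right-hand side is

$$
\sum_{i\ge0}\binom{-1/2}{i}(8\epsilon\tau)^iN_i,\qquad N_i=\sum_k\beta_k^i\,\frac{z_k'}{a_k},
$$

where every $N_i$ is a centred Gaussian variable of variance at most $10$. Consequently

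$$
|\tau-N_0|\le G\epsilon\Big(1+\sum_{i\ge1}2^{-i}|N_i|\Big),
$$

and the right-hand side has second moment $O(\epsilon^2)$. By (A1), $N_0-\ell(z')$ has second moment $O(\epsilon^4)$. This completes the proof of (17).
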